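# SHRINKING THE PERSONAL MODELS GIVES OPTIMAL RATES FOR DISTRIBUTED LEARNING UNDER UNKNOWN HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study personalized stochastic convex optimization on $M$ machines that communicate $R$ times and compute $K$ gradients per round. For $L$-smooth, $\mu$-strongly convex objectives with $\kappa=L/\mu$, we give a method whose average sub-optimality is of order

$$\mu B^2e^{-cKR/\sqrt\kappa}+\frac{\sigma^2}{\mu MKR}+\frac{\sigma^2}{\mu KR}e^{-cR/\sqrt\kappa}+\min\Big\{L\Delta^2,\frac{\sigma\Delta}{\sqrt{KR}},\frac{\sigma^2}{\mu KR}\Big\}.$$

Here $B$ bounds the machines' optima, $\Delta$ is their spread, and $\sigma^2$ bounds the gradient variance. The method needs neither a bound on $\Delta$ nor any similarity between the objectives. We prove matching lower bounds: the two statistical terms are necessary for all algorithms, and the two exponential terms are necessary, up to the value of $c$, for zero-respecting ones. We also improve the guarantee for personalized local SGD itself and prove a sharper form of its conjectured convex rate.

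## 1 INTRODUCTION

Participants in federated learning often want different models and still hope to gain from each other's data. If machine $m$ has objective $F_m$ with minimizer $v_m^\star$, their joint goal is

$$\min_{V=(v_1,\dots,v_M)}\ \mathcal E(V):=\frac1M\sum_{m\in[M]}\big(F_m(v_m)-F_m(v_m^\star)\big).\tag{1}$$

Training alone forgets the initialization quickly but does not average the noise across machines. Training a consensus model averages the noise but is biased when the optima differ.

The paper *Personalization Mitigates the Perils of Local SGD for Heterogeneous Distributed Learning*, cited here as [PMP], seeks both benefits by running local SGD on additive models $v_m=w+\theta_m$. Without any heterogeneity assumption, its Theorem 1 arrives at the bound

$$\frac1M\sum_{m\in[M]}\mathbb E\|\hat v_m-v_m^\star\|^2\le B^2e^{-KR/2\kappa}+\frac{\sigma^2}{\mu^2MKR}\qquad\text{for}\quad\frac{K}{2(1-e^{-1/4MR})}\le\kappa<4MKR.\tag{2}$$

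The condition forces $\kappa\ge2MKR$, so the first term is at least $\frac34B^2$. Two questions therefore remain. **(I)** What is the best rate for problems on which real progress is possible? **(II)** Can it be reached without information about the heterogeneity? Our contributions answer both.

- We give an accelerated method for the additive model that shrinks all personal models by one factor computed from the data. It attains the rate in the abstract, with no logarithmic loss and only bounded variance (Theorem 1).
- We prove a lower bound for each of the four terms (Theorem 2). This identifies when a linear speed-up in $M$ is possible.
- We show that the algorithm of [PMP], with a growing personalization parameter, has the optimization term of (2) for every $\kappa$ and no client-drift term (Theorem 3). With a constant parameter, it satisfies a sharper form of Conjecture 1 of [PMP] (Theorem 4).

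**Notation.** We write $T=KR$, and $\lesssim,\gtrsim$ hide numerical constants. Stacks $V=(v_1,\dots,v_M)$ carry the inner product $\langle V,V'\rangle=\frac1M\sum_m\langle v_m,v_m'\rangle$ and its norm. The stack $\bar V$ has every block equal to $\frac1M\sum_mv_m$, and $V_\perp=V-\bar V$. These two parts are orthogonal.

## 2 SETTING AND PRELIMINARIES

**Function class.** We use the assumptions of [PMP], without requiring second derivatives.

**Assumption 1** (Regularity). *Each $F_m:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0\le\mu\le L$.*

**Assumption 2** (Bounded solutions). *Each $F_m$ has a minimizer $v_m^\star$ with $\|v_m^\star\|\le B$.*

In the stacked norm, $\mathcal E$ is $L$-smooth and $\mu$-strongly convex, with gradient $(\nabla F_m(v_m))_m$. We define

$$\Delta:=\|V^\star_\perp\|,\qquad h_\Delta(n):=\min\Big\{L\Delta^2,\frac{\sigma\Delta}{\sqrt n},\frac{\sigma^2}{\mu n}\Big\},\qquad s^2:=\frac{\sigma^2}{\mu^2KR}.\tag{3}$$

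The last entry of the minimum is omitted when $\mu=0$. The spread $\Delta$ is a property of the instance, and we do not restrict it. It is always at most $B$, and it is at most $\zeta_\star/L$ for the heterogeneity parameter $\zeta_\star$ of [PMP].

**Oracle and communication model.** A query $v$ on machine $m$ returns an unbiased estimate of $\nabla F_m(v)$ with variance at most $\sigma^2$. Every query uses fresh, independent randomness. In each of $R$ rounds, each machine makes at most $K$ sequential queries, after which all machines communicate.

An algorithm is *zero-respecting* if its queries and outputs use only coordinates that were nonzero in some oracle answer available at that time. This covers every method that forms linear combinations of stochastic gradients, including all those in Table 1.

| Algorithm | Optimization term | Noise terms | Heterogeneity terms |
|---|---|---|---|
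| Pure local SGD | $B^2e^{-KR/2\kappa}$ | $s^2$ | – |
| Local SGD (Koloskova et al., 2020) | $\kappa B^2e^{-R/\kappa}$ | $\frac{s^2}M+\frac{\kappa s^2}R$ | $\zeta_\star^2\big(\frac1{L^2}+\frac\kappa{\mu^2R^2}\big)$ |
| [PMP], only for $\kappa\asymp MKR$ | $B^2e^{-KR/2\kappa}\asymp B^2$ | $\frac{s^2}M$ | – |
| Personalized local SGD (**Theorem 3**) | $B^2e^{-KR/2\kappa}$ | $\frac{s^2}M+s^2\min\{1,\frac\kappa R\}$ | $\min\{s\Delta,s^2\}$ |
| Algorithm 1 (**Theorem 1**) | $B^2e^{-cKR/\sqrt\kappa}$ | $\frac{s^2}M+s^2e^{-cR/\sqrt\kappa}$ | $\min\{\kappa\Delta^2,s\Delta,s^2\}$ |

Table 1: Bounds on $\mathbb E\|\hat V-V^\star\|^2$. The first three rows are as reported in [PMP]. The fourth hides logarithms and is tuned with $\Delta$. The last does neither.

## 3 THE SHRINKAGE ALGORITHM AND ITS ANALYSIS

---
**Algorithm 1** One stage of accelerated personalization with shrinkage

---
1. **Input:** stack $X_0$, number of iterations $N$, batch size $b$, total weight $A>0$.
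2. Set $a_t=\frac{2At}{N(N+1)}$, $A_t=\sum_{i\le t}a_i$, $\nu_t^2=\frac{a_t^2\sigma^2}{2b}$, $S_0=Z_0=X_0$ and $\tau_0=0$.
3. **For** $t=1,\dots,N$:
   - $Y_t\leftarrow(A_{t-1}X_{t-1}+a_tZ_{t-1})/A_t$.
   - Each machine computes two independent averages of $b$ stochastic gradients at its block of $Y_t$. Call the resulting stacks $G_t',G_t''$, and **communicate**.
   - $S_t\leftarrow S_{t-1}-a_t(G_t'+G_t'')/2$.
   - $q_t\leftarrow\nu_t^2+\frac{a_t^2}4\|G_t'-G_t''\|^2$ and $\tau_t\leftarrow(\tau_{t-1}^2+4q_t)^{1/2}$.
   - $Z_t\leftarrow\bar S_t+\big(1-\tau_t/\|S_{t,\perp}\|\big)_+S_{t,\perp}$, where the second term is zero if $S_{t,\perp}=0$.
   - $X_t\leftarrow(A_{t-1}X_{t-1}+a_tZ_t)/A_t$.
4. **Output:** $X_N$.

---

The stack $Z_t$ is an additive model: $\bar S_t$ is the shared part, and the personal parts are scaled by a common factor. We run stages in two ways.

- A *joint stage* is Algorithm 1 as written. It takes $N\lceil2b/K\rceil$ rounds. Each machine sends one vector and one scalar per iteration.
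- In a *local stage*, each machine runs Algorithm 1 alone, as if $M=1$. It takes $2Nb$ queries and no communication.

The closest guarantees for streaming methods are the following. Bietti et al. (2022) analyze additive models for convex losses with $K=1$ and a tuned personalization level. Labbi et al. (2026) adapt to unknown heterogeneity in linear stochastic approximation, also with $K=1$. Their bound grows with the dissimilarity of the machines' matrices, and their choice of parameters for linear speed-up slows the contraction of the personal error by a factor $M$. They allow non-symmetric systems, which we do not. Zhang & Azizan (2025) adapt using density ratios between machines. Wang et al. (2018) accelerate multi-task learning with a known similarity graph. Denevi et al. (2020) and Cesa-Bianchi et al. (2022) bound online regret by the variance of the tasks.

For empirical risk minimization, Chen et al. (2023) and Yu et al. (2025) obtain the statistical rate $\frac1{MT}+\min\{\Delta^2,\frac1T\}$, with constants that depend on the conditioning. Each branch of $h_\Delta$ has an analogue in the work of Chen et al., who also propose choosing between pooled and local training by validation. Yu et al. tune a penalty with the heterogeneity radius and use up to $O(\kappa\log\frac1\epsilon)$ rounds. Theorem 1 attains all three branches with one single-pass method, together with accelerated rates in both steps and rounds.

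Several ingredients are borrowed. Shrinkage toward a common point goes back to James & Stein (1961), and Duan & Wang (2023) use unsquared norm penalties for adaptive multi-task estimation. We use accelerated dual averaging and restarts (Xiao, 2010; Lan, 2012; Ghadimi & Lan, 2013). Hou et al. (2022) follow a local-update phase with a global one. Our analysis separates length from direction, as do Cutkosky & Orabona (2018). The new step is the threshold $\tau_t$ and its analysis in Lemma 1.

### 3.1 THE STRONGLY CONVEX SETTING

Set $A=8/\mu$ and $N=\lceil8\sqrt\kappa\rceil$. A *phase of length $J$* runs $J$ stages, each started at the previous output, with batch sizes

$$b_j=\lceil2^{j-J}T/(32N)\rceil,\qquad j=1,\dots,J.$$

Starting from zero, run a local phase of length $\lfloor T/(16N)\rfloor$ and then a joint phase of length $\lfloor R/(16N)\rfloor$. Call the result $\hat V$. This schedule uses neither $B$ nor $\Delta$.

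**Theorem 1** (Strongly Convex Functions). *Let Assumptions 1 and 2 hold with $\mu>0$, and put $c=1/144$. For all $M,K,R\ge1$, the schedule fits in $R$ rounds and*

$$\frac1M\sum_{m\in[M]}\mathbb E\|\hat v_m-v_m^\star\|^2\lesssim B^2e^{-cKR/\sqrt\kappa}+\frac{s^2}{M}+s^2e^{-cR/\sqrt\kappa}+\min\{\kappa\Delta^2,s\Delta,s^2\}.\tag{4}$$

*If $KR\ge144\sqrt\kappa$, then also*

$$\mathbb E\,\mathcal E(\hat V)\lesssim\mu B^2e^{-cKR/\sqrt\kappa}+\frac{\sigma^2}{\mu MKR}+\frac{\sigma^2}{\mu KR}e^{-cR/\sqrt\kappa}+h_\Delta(KR).\tag{5}$$

The last three terms of (4) are each at most $s^2$. So on every instance the guarantee is at least as good as that of accelerated local training, up to constants. The next theorem shows that the two terms absent from (2) cannot be dropped.

**Theorem 2** (Lower Bounds). *All instances below satisfy Assumptions 1 and 2.*

*(a) Let $\mu\ge0$ and $0\le\Delta_0\le B$. Every algorithm has an instance with $\Delta\le\Delta_0$ on which $\mathbb E\,\mathcal E(\hat V)\ge h_{\Delta_0}(KR)/32$. If $\mu>0$, it also has one on which $\mathbb E\|\hat V-V^\star\|^2\ge\min\{\Delta_0^2,s^2\}/16$.*

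*(b) Let $\mu>0$ and $s\le B$. Every algorithm has an instance with identical machines on which $\mathbb E\,\mathcal E(\hat V)\ge\sigma^2/(32\mu MKR)$.*

*(c) Let $\mu>0$, $s\le B$ and $\kappa\ge64$. In sufficiently high dimension, there are two instances with identical machines on which every zero-respecting algorithm has, respectively,*

$$\mathcal E(\hat V)\gtrsim\mu B^2e^{-16KR/\sqrt\kappa}\qquad\text{and}\qquad\mathcal E(\hat V)\gtrsim\frac{\sigma^2}{\mu KR}e^{-16R/\sqrt\kappa}.$$

In this parameter range, (5) is therefore the min-max rate of zero-respecting algorithms, up to numerical constants including those in the exponents. The lower bounds allow the algorithm to know $\Delta_0$, so adaptation costs only constants.

For large $M$, once the first term is negligible, such algorithms can reach the error $\sigma^2/(\mu MKR)$ exactly when

$$R\gtrsim\sqrt\kappa\log M\qquad\text{and}\qquad\Delta\lesssim s\cdot\max\Big\{\frac1M,\frac1{\sqrt{\kappa M}}\Big\}.$$

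Parts (a) and (b) use standard testing arguments, as in Chen et al. (2023). The closest result to (c) is Corollary 1 of Woodworth et al. (2021). It covers all algorithms, but has $R\log M$ in the exponent.

We now return to personalized local SGD, which is Algorithm 1 of [PMP]. There, machine $m$ computes a stochastic gradient $g$ at $w+\theta_m$, moves its copy of $w$ by $-\eta g$, and moves $\theta_m$ by $-\alpha\eta g$. All models start at zero. We take outer step-size $\beta=1$, so the copies of $w$ are averaged after each round. Some restriction on $\beta$ is necessary (Appendix A.1).

For $\alpha>0$ and $0<\gamma\le\frac1{2L}$, we use in round $r$ the parameters

$$\alpha_r=\alpha(1-\gamma\mu)^{K(R-r)},\qquad\eta_r=\frac\gamma{1+\alpha_r},\tag{6}$$

and we define

$$\Gamma:=\frac1M+\min\{1,\alpha\}+\min\{1,2\gamma L(K-1)\}.$$

**Theorem 3** (Personalized Local SGD). *Let Assumptions 1 and 2 hold with $\mu>0$. With the parameters (6), the final models satisfy*

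$$\frac1M\sum_{m\in[M]}\mathbb E\|\hat v_m-v_m^\star\|^2\le B^2e^{-\gamma\mu KR}+\frac{\Delta^2}\alpha+\frac{\gamma\sigma^2}\mu\Gamma.\tag{7}$$

For $\sigma>0$, this recovers (2) with its constants. Indeed, take $\gamma=\frac1{2L}$ and $\alpha$ large. When $\kappa\ge2MKR$, the last term is at most $\frac34s^2/M$.

For general $\kappa$, put $\iota=\log(e+MB^2/s^2)$, $\gamma=\min\{\frac1{2L},\frac\iota{\mu T}\}$ and $\alpha=\max\{\frac1M,\frac\Delta s,\frac{\Delta^2}{s^2}\}$. Substitution gives the fourth row of Table 1, up to a factor $O(\iota^2)$ on the noise and heterogeneity terms.

### 3.2 THE GENERAL CONVEX SETTING

When $\mu=0$, the parameters (6) are constant, so personalized local SGD is exactly the algorithm of [PMP].

**Theorem 4** (General Convex Functions). *Let Assumptions 1 and 2 hold with $\mu=0$.*

*(a) For $R\ge2$, one stage of Algorithm 1, tuned without $\Delta$, gives*

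$$\mathbb E\,\mathcal E(\hat V)\lesssim\frac{LB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}+h_\Delta(KR).\tag{8}$$

*(b) Run personalized local SGD with $\alpha=\max\{1/M,\Delta^2/B^2\}$ and a suitable $\gamma$. If each machine outputs the average of its query points, then*

$$\mathbb E\,\mathcal E(\hat V)\lesssim\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(L\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}}+\frac{\sigma\Delta}{\sqrt{KR}}.\tag{9}$$

Suppose $M\ge2$ and $\sigma\le LB\sqrt{MKR}$. Theorem 1 of Woodworth et al. (2021) shows that every algorithm incurs the first three terms of (8), with $R^2\log^2M$ replacing $R^2$ inside the minimum, on some high-dimensional instance with identical machines. With Theorem 2(a), this makes (8) optimal among all algorithms up to that logarithm.

Conjecture 1 of [PMP] asks for the rate $\frac{MLB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\chi_1+\chi_2$. The noise term $\chi_1$ should vanish as either $K$ or $R$ grows, and the drift term $\chi_2$ should vanish as $R$ grows. Since $\Delta\le B$, bound (9) gives this with $\chi_2=0$ and without the factor $M$.

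Read literally, the conjecture would even permit $\chi_1=\sigma B/\sqrt{KR}$, so the value of (9) lies in its explicit terms. The first three are those of local SGD on *identical* machines (Woodworth et al., 2020). The fourth is unavoidable whenever $\Delta\ge\sigma/(L\sqrt{KR})$, by Theorem 2(a).

### 3.3 THE ROLE OF SHRINKAGE

A stack of independent noise vectors may have squared norm $\nu^2$, yet its component along any fixed unit stack has variance at most $\nu^2/M$. The overall size of the personal models can therefore be learned with a linear speed-up, just like the shared model. The remaining noise inflates that size only at second order, and the increase in $\tau_t$ cancels this inflation.

Under bounded variance alone, the squared norm of the noise need not concentrate. For this reason Algorithm 1 measures it, using the difference of two batches. The error of that measurement again has variance of order $1/M$.

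## 4 CONCLUSION AND DISCUSSION

Fast local optimization and a linear speed-up can be combined to the extent described by (5), with no knowledge of the heterogeneity. Some questions remain. Theorem 2(c) is proved only for zero-respecting algorithms, and its exponents differ from those of Theorem 1 by a constant factor. The heterogeneity term is tight in function value, but in squared distance a gap remains between $\min\{\Delta^2,s^2\}$ and $\min\{\kappa\Delta^2,s\Delta,s^2\}$. Finally, our guarantees are averages over machines, and the method needs $L$, $\mu$ and $\sigma$.

## REFERENCES

- [PMP] *Personalization mitigates the perils of local SGD for heterogeneous distributed learning.* Manuscript.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Bietti, Wei, Dudík, Langford, Wu. Personalization improves privacy–accuracy tradeoffs in federated learning. *ICML*, 2022.
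- Cesa-Bianchi, Laforgue, Paudice, Pontil. Multitask online mirror descent. *TMLR*, 2022.
- Chen, Zheng, Long, Su. Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? *JMLR*, 2023.
- Cutkosky, Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- Denevi, Stamos, Pontil. Online parameter-free learning of multiple low variance tasks. arXiv:2007.05732, 2020.
- Duan, Wang. Adaptive and robust multi-task learning. *Ann. Statist.*, 2023.
- Ghadimi, Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.
- Guzmán, Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Hou, Thekumparampil, Fanti, Oh. FedChain: chained algorithms for near-optimal communication cost in federated learning. *ICLR*, 2022.
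- James, Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.
- Koloskova, Loizou, Boreiri, Jaggi, Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- Labbi, Mangold, Moulines. Best of both worlds in federated LSA: speedup when possible, personalization always. arXiv:2610.11555, 2026.
- Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- Wang, Wang, Kolar, Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.
- Woodworth, Patel, Stich, Dai, Bullins, McMahan, Shamir, Srebro. Is local SGD better than minibatch SGD? *ICML*, 2020.
- Woodworth, Bullins, Shamir, Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
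- Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.
- Yu, He, Sun, Xue, Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. *ICML*, 2025.
- Zhang, Azizan. Personalized collaborative learning with affinity-based variance reduction. arXiv:2510.16232, 2025.

## A MISSING DETAILS FROM SECTION 3

### A.1 THE OUTER STEP-SIZE

Bounds (14) and (15) of [PMP] allow $\beta=\sqrt M$, but they cannot hold in that generality. Take $F_m(v)=\frac\mu2(v-B)^2$ on every machine, with $L=\mu$, exact gradients, $\alpha=1$ and $\eta=\frac1{4\mu}$. Each round multiplies the error by

$$1-\tfrac{1+\beta}2\big(1-2^{-K}\big).$$

For $\beta=\sqrt M$ and $M>49$, this is less than $-1$, so the iterates diverge. None of our proofs uses a result of [PMP].

### A.2 ANALYSIS OF ONE STAGE

Fix $X_0$, and let $\mathbb E_t$ denote expectation conditional on everything before iteration $t$. Define

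$$\nabla_t=\nabla\mathcal E(Y_t),\qquad\xi_t=a_t\Big(\nabla_t-\frac{G_t'+G_t''}2\Big),$$

$$\rho_t=\|Z_{t,\perp}\|,\qquad\delta_t=\tau_t-\tau_{t-1},\qquad d_t=\|Z_t-Z_{t-1}\|.$$

Then $S_t=S_{t-1}-a_t\nabla_t+\xi_t$. All iterates are square integrable, because $\|Z_t\|\le\|S_t\|$ and the gradients are Lipschitz. We assume $\sigma>0$. If $\sigma=0$, then $\xi_t$ and $\tau_t$ vanish and the same arguments apply with those terms removed.

**Lemma 1** (The threshold absorbs the personal noise). *We have $\mathbb E_t\|\xi_t\|^2\le\nu_t^2$, $\mathbb E_tq_t\le2\nu_t^2$, and*

$$\mathbb E_t\Big[\langle\xi_t,Z_t\rangle-\delta_t\rho_t-\tfrac18d_t^2\Big]\le\frac{5\nu_t^2}M.$$

*Proof.* Write $\xi=\xi_t$, $\nu=\nu_t$, $\xi'=a_t(\nabla_t-G_t')$ and $\xi''=a_t(\nabla_t-G_t'')$. Conditionally, the $2M$ blocks of $\xi'$ and $\xi''$ are independent and centered, with second moments at most $2\nu^2$. Hence every block of $\xi=(\xi'+\xi'')/2$ and of $(\xi'-\xi'')/2$ has second moment at most $\nu^2$. This gives the first two claims.

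*Measuring the noise.* Let $p=\langle\xi',\xi''\rangle$. It is an average of $M$ independent centered variables, so $\mathbb E_tp^2\le4\nu^4/M$. Put $\omega=p^2/(4\nu^2)$. Since $p-\nu^2\le\omega$,

$$\|\xi\|^2=q_t-\nu^2+p\le q_t+\omega,\qquad\mathbb E_t\omega\le\nu^2/M.\tag{10}$$

*The shared part.* The stack $\tilde S=S_{t-1}-a_t\nabla_t$ is known before iteration $t$. Therefore

$$\mathbb E_t\langle\xi,\bar Z_t\rangle=\mathbb E_t\|\bar\xi\|^2\le\nu^2/M.$$

*The personal part.* Let $r=\|\tilde S_\perp\|$ and $U=\tilde S_\perp/r$, with $U=0$ if $r=0$. The variable $\ell=\langle\xi,U\rangle$ is conditionally centered, and independence across machines gives

$$\mathbb E_t\ell^2\le\frac{\nu^2}{M^2}\sum_m\|u_m\|^2\le\frac{\nu^2}M.$$

Suppose $\rho_t>0$. Put $r'=\|S_{t,\perp}\|=\rho_t+\tau_t$ and $U'=S_{t,\perp}/r'$, so that $Z_{t,\perp}=\rho_tU'$. We have $r'(U'-U)=\xi_\perp+(r-r')U$ and $|r-r'|\le\|\xi\|$. Hence $\|U'-U\|\le2\|\xi\|/r'$. By (10),

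$$\langle\xi,Z_{t,\perp}\rangle\le\rho_t\ell+\frac{2\rho_t(q_t+\omega)}{\rho_t+\tau_t}\le\rho_t\ell+\delta_t\rho_t+2\omega.$$

The last step uses $\delta_t=4q_t/(\tau_t+\tau_{t-1})\ge2q_t/\tau_t$. The resulting bound also holds when $\rho_t=0$.

Finally, $|\rho_t-\rho_{t-1}|\le d_t$ gives $\rho_t\ell\le\rho_{t-1}\ell+\frac18d_t^2+2\ell^2$, and $\mathbb E_t[\rho_{t-1}\ell]=0$. The shared part, $2\omega$ and $2\ell^2$ together contribute at most $(1+2+2)\nu^2/M$. ∎

**Lemma 2** (One stage). *Let $N^2\ge8LA$ and $D=\|X_0-V^\star\|$. Then*

$$\mathbb E\,\mathcal E(X_N)\le\frac{D^2}A+\frac{5A\sigma^2}{MNb}+\min\Big\{\frac{L\Delta^2}2+\frac{\Delta^2}A,\ \frac{3\sigma\Delta}{\sqrt{Nb}},\ \frac{164A\sigma^2}{Nb}\Big\}.$$

*Proof.* The function

$$\psi_t(Z)=\tfrac12\|Z\|^2-\langle S_t,Z\rangle+\tau_t\|Z_\perp\|$$

is $1$-strongly convex. Minimizing separately over $\bar Z$ and $Z_\perp$ shows that its minimizer is $Z_t$.

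Fix a stack $V$, and let $W_t=\psi_t(V)-\psi_t(Z_t)$. Then $W_t\ge\frac12\|Z_t-V\|^2$ and $W_0=\frac12\|X_0-V\|^2$. Using $\psi_{t-1}(Z_t)\ge\psi_{t-1}(Z_{t-1})+\frac12d_t^2$, we get

$$W_t\le W_{t-1}-\tfrac12d_t^2+\langle a_t\nabla_t-\xi_t,V-Z_t\rangle+\delta_t(\|V_\perp\|-\rho_t).$$

Next, $X_t-Y_t=\frac{a_t}{A_t}(Z_t-Z_{t-1})$ and $La_t^2/A_t\le4LA/N^2\le\frac12$. Smoothness, followed by convexity at $X_{t-1}$ and at $V$, gives

$$\begin{aligned}A_t\mathcal E(X_t)&\le A_t\big(\mathcal E(Y_t)+\langle\nabla_t,X_t-Y_t\rangle\big)+\tfrac14d_t^2\\&\le A_{t-1}\mathcal E(X_{t-1})+a_t\mathcal E(V)+a_t\langle\nabla_t,Z_t-V\rangle+\tfrac14d_t^2.\end{aligned}$$

Adding the two inequalities, the potential $P_t=A_t(\mathcal E(X_t)-\mathcal E(V))+W_t$ satisfies

$$P_t\le P_{t-1}-\tfrac14d_t^2+\langle\xi_t,Z_t-V\rangle+\delta_t(\|V_\perp\|-\rho_t).\tag{11}$$

Let $\Sigma_t=\sum_{i\le t}\nu_i^2$ and $\Sigma=\Sigma_N$. Since $\sum_ta_t^2\le a_NA\le2A^2/N$, we have $\Sigma\le A^2\sigma^2/(Nb)$.

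*The first two branches.* By Lemma 1, $\mathbb E\tau_N\le(\mathbb E\tau_N^2)^{1/2}\le\sqrt{8\Sigma}$. Summing (11) and applying Lemma 1 again gives

$$A\big(\mathbb E\,\mathcal E(X_N)-\mathcal E(V)\big)\le\tfrac12\|X_0-V\|^2+\|V_\perp\|\sqrt{8\Sigma}+\frac{5\Sigma}M.$$

The choice $V=V^\star$ yields the second branch. For the first, take $V=\overline{V^\star}$. Then $V_\perp=0$, $\mathcal E(V)\le L\Delta^2/2$ and $\frac12\|X_0-V\|^2\le D^2+\Delta^2$.

*The third branch.* Take $V=V^\star$, so that $P_t\ge\frac12\|Z_t-V^\star\|^2$. We have $\Delta-\rho_t\le\|Z_{t-1}-V^\star\|+d_t$. Young's inequality then gives

$$\langle\xi_t,Z_t-V^\star\rangle\le\langle\xi_t,Z_{t-1}-V^\star\rangle+2\|\xi_t\|^2+\tfrac18d_t^2,$$

$$\delta_t(\Delta-\rho_t)\le\delta_t\sqrt{2P_{t-1}}+2\delta_t^2+\tfrac18d_t^2.$$

Here $\delta_t^2\le\tau_t^2-\tau_{t-1}^2=4q_t$. Also $\tau_t\ge2\sqrt{\Sigma_t}$, so $\delta_t\le4q_t/\tau_t\le2q_t/\sqrt{\Sigma_t}$. Substituting into (11),

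$$\mathbb E_tP_t\le P_{t-1}+18\nu_t^2+\frac{4\nu_t^2}{\sqrt{\Sigma_t}}\sqrt{2P_{t-1}}.$$

Let $P=\max_{0\le t\le N}\mathbb EP_t$, which is finite. By Jensen's inequality and $\sum_t\nu_t^2/\sqrt{\Sigma_t}\le2\sqrt\Sigma$,

$$P\le\tfrac12D^2+18\Sigma+8\sqrt{2\Sigma P}\le\tfrac12D^2+82\Sigma+\tfrac12P.$$

Hence $A\,\mathbb E\,\mathcal E(X_N)\le P\le D^2+164\Sigma$. ∎

### A.3 PROOF OF THEOREM 1

Let $J_0=\lfloor T/(16N)\rfloor$ and $J_1=\lfloor R/(16N)\rfloor$.

*Budget.* A phase of length $J$ has $\sum_jb_j\le T/(16N)+J$. The local phase thus uses at most $T/4$ queries per machine, which fit in $\lceil R/4\rceil$ rounds. The number of rounds in the joint phase is at most

$$N\sum_j\Big(\frac{2b_j}K+1\Big)\le\frac R8+3NJ_1\le\frac R2.$$

The total is at most $\lceil R/4\rceil+\lfloor R/2\rfloor\le R$.

*One phase.* Our parameters satisfy $N^2\ge8LA$ and $D^2/A=\mu D^2/8\le\mathcal E(X_0)/4$. They also satisfy $\Delta^2/A\le L\Delta^2/8$ and $Nb_j\ge2^{j-J}T/32$. The function $h_\Delta$ is nonincreasing, and $h_\Delta(xT)\le h_\Delta(T)/x$ for $0<x\le1$.

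Let $\epsilon_j$ be the expected value of $\mathcal E$ after stage $j$. Applying Lemma 2 conditionally on the start of each stage gives, for a numerical constant $C$,

$$\epsilon_j\le\tfrac14\epsilon_{j-1}+C\,2^{J-j}Q,\qquad\text{and therefore}\qquad\epsilon_J\le4^{-J}\epsilon_0+2CQ.$$

For the joint phase, $Q=\frac{\sigma^2}{\mu MT}+h_\Delta(T)$. For the local phase, we apply Lemma 2 to each machine separately, with $M=1$ and $\Delta=0$, and obtain $Q=\frac{\sigma^2}{\mu T}$.

*Both phases.* Suppose $J_0\ge1$. The first local stage has $D\le B$, so $\epsilon_0$ may be replaced by $\mu B^2/2$. Chaining the two phases gives

$$\mathbb E\,\mathcal E(\hat V)\lesssim4^{-J_0}\mu B^2+4^{-J_1}\frac{\sigma^2}{\mu T}+\frac{\sigma^2}{\mu MT}+h_\Delta(T).$$

Since $16N\le144\sqrt\kappa$, we have $4^{-J_0}\le4e^{-cT/\sqrt\kappa}$ and $4^{-J_1}\le4e^{-cR/\sqrt\kappa}$. This proves (5) whenever $J_0\ge1$, and in particular when $T\ge144\sqrt\kappa$. Strong convexity then gives (4).

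If $J_0=0$, then $J_1=0$, $\hat V=0$ and $cT/\sqrt\kappa\le1$. In that case the first term of (4) already bounds the error. ∎

### A.4 PROOF OF THEOREM 2

**Parts (a) and (b).** We may assume $\sigma>0$, and in part (a) also $\Delta_0>0$. For $\lambda\in[\mu,L]$ with $\lambda>0$, take

$$F_m(v)=\frac\lambda2(v-\varsigma_m\delta)^2,\qquad\delta=\frac12\min\Big\{\Delta_0,\frac\sigma{\lambda\sqrt T}\Big\},$$

with independent uniform signs $\varsigma_m$ and additive $\mathcal N(0,\sigma^2)$ gradient noise. Every such instance has $\Delta\le\delta\le\Delta_0\le B$.

Whatever the queries are, machine $m$ effectively observes $T$ independent draws from $\mathcal N(-\lambda\varsigma_m\delta,\sigma^2)$. Flipping $\varsigma_m$ changes the law of all observations by a KL divergence of $2T\lambda^2\delta^2/\sigma^2\le\frac12$. By Pinsker's inequality, $\varsigma_m\hat v_m\le0$ with probability at least $\frac14$. So for some choice of signs,

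$$\mathbb E\|\hat V-V^\star\|^2\ge\frac{\delta^2}4,\qquad\mathbb E\,\mathcal E(\hat V)\ge\frac1{32}\min\Big\{\lambda\Delta_0^2,\frac{\sigma^2}{\lambda T}\Big\}.$$

For the first claim of (a), let $\lambda$ be the point of $[\mu,L]$ nearest to $\sigma/(\Delta_0\sqrt T)$. For the second, let $\lambda=\mu$.

For (b), repeat the argument with one sign shared by all machines, $\lambda=\mu$ and $\delta=s/(2\sqrt M)$.

**Part (c).** We use a chain of blocks (Nesterov, 2004), smoothing by infimal convolution (Guzmán & Nemirovski, 2015), and a randomly masked gradient (Arjevani et al., 2023; Woodworth et al., 2021). We add a gate that stays closed until more than half of a block is known. This limits progress to one block per round, however large $M$ is.

*The function.* Fix $c_0>0$, an integer $k\ge1$ and $\varepsilon\in[4/\sqrt\kappa,1/2]$. Let $n=k+\lceil1/\varepsilon\rceil$. A point consists of $n$ blocks in $\mathbb R^{2K}$, and all norms in this part are ordinary Euclidean norms.

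Let $u=\mathbf 1/\sqrt{2K}$, and for a block $z$ put $z^\circ=z-\langle u,z\rangle u$. Call $z$ *sparse* if it has at most $K$ nonzero entries. In that case Cauchy–Schwarz gives $\langle u,z\rangle^2\le\|z\|^2/2$, and so

$$\langle u,z\rangle\le\|z^\circ\|.\tag{12}$$

Set $c_j=c_0(1-\varepsilon)^j$, $g_j=\mu c_j/\varepsilon$ and $L'=L-\mu\ge L/2$. With the constant block $y_0=c_0u$, define

$$H(y)=\sum_{j=1}^ng_j\max\big\{\langle u,y_{j-1}-y_j\rangle-\varepsilon c_{j-1},\ \|y_{j-1}^\circ\|\big\},$$

$$F(x)=\frac\mu2\|x\|^2+\min_y\Big\{H(y)+\frac{L'}2\|x-y\|^2\Big\}.$$

Every machine holds $F$. Since $H$ is convex, $F$ satisfies Assumption 1. If $y$ attains the minimum, then

$$\nabla F(x)=\mu x+w,\qquad w=L'(x-y)\in\partial H(y).$$

Block $j$ appears only in terms $j$ and $j+1$ of $H$. Using $\varepsilon^2\ge16/\kappa$, we obtain

$$\|w_j\|\le2g_j,\qquad\|x_j-y_j\|\le\frac{2g_j}{L'}\le\frac{\varepsilon c_j}4.\tag{13}$$

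*The minimizer.* Let $y_j^\star=c_ju$. At $y^\star$, both branches of every maximum vanish. Hence $\partial H(y^\star)$ contains the vector with blocks $(\lambda_{j+1}-\lambda_j)u$, for any $\lambda_j\in[0,g_j]$ and $\lambda_{n+1}=0$.

Choose $\lambda_j=\frac{\mu L'}L\sum_{i=j}^nc_i\le g_j$, and let $x^\star=\frac{L'}Ly^\star$. This subgradient equals $-\mu x^\star=L'(x^\star-y^\star)$. Therefore $\nabla F(x^\star)=0$, and $\|x^\star\|^2\le c_0^2/\varepsilon$.

Suppose $x$ vanishes beyond block $k$. By strong convexity, $1-\varepsilon\ge e^{-2\varepsilon}$ and $1/\varepsilon\le n-k\le2/\varepsilon$,

$$F(x)-F(x^\star)\ge\frac\mu8\sum_{j>k}c_j^2\gtrsim\frac{\mu c_0^2}\varepsilon e^{-4\varepsilon k}.\tag{14}$$

*The gate.* We claim that if $x_i$ is sparse and $x_j=0$ for all $j>i$, then $w_j=0$ for all $j>i$.

For such $j$, the block $x_{j-1}$ is sparse and $x_j=0$. By (12) and (13), the first branch of term $j$ minus its second branch, evaluated at $y$, is at most

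$$2\cdot\frac{\varepsilon c_{j-1}}4+\frac{\varepsilon c_j}4-\varepsilon c_{j-1}<0.$$

So near $y$, and for each $j>i$, the function $H$ depends on $y_j$ only through $g_{j+1}\|y_j^\circ\|$, or not at all if $j=n$. It follows that $\langle w_j,y_j\rangle\ge0$. Since $w_j=-L'y_j$, the claim holds.

*The first instance.* Use exact gradients, with $\varepsilon=4/\sqrt\kappa$, $c_0^2=\varepsilon B^2$ and $k=T$. Then $\|x^\star\|\le B$. By the claim and induction, all answers up to time $t$ vanish beyond block $t$. The outputs therefore vanish beyond block $T$, and (14) gives the first bound.

*The second instance.* We may assume $\sigma>0$. Take $\varepsilon=\max\{4/\sqrt\kappa,1/(2R)\}$, $c_0^2=\varepsilon s^2/16$ and $k=R$. Then $\|x^\star\|\le s\le B$.

For a query $x$, let $i(x)$ be the least index $i\ge1$ such that $x_i$ is sparse and all later blocks vanish. If there is none, the oracle returns $\nabla F(x)$. Otherwise it returns $\mu x+w$ with the block $w_{i(x)}$ masked: one uniformly random coordinate is multiplied by $2K$, and the others are set to zero. This oracle is unbiased. By (13), its variance is at most

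$$2K\cdot\frac{4\mu^2c_0^2}{\varepsilon^2}=\frac{\sigma^2}{2R\varepsilon}\le\sigma^2.$$

Suppose all answers before round $r$ vanish beyond block $r-1$. Consider a machine in round $r$ that has discovered at most $K$ coordinates of block $r$ and none of any later block. Its next query has $i(x)\le r$.

- If $i(x)<r$, the claim shows that the answer vanishes from block $r$ onward.
- If $i(x)=r$, the answer reveals at most one new coordinate of block $r$ and none of any later block.

Each machine makes at most $K$ queries in the round, so by induction all answers of round $r$ vanish beyond block $r$. The outputs therefore vanish beyond block $R$. Since $4\varepsilon R\le16R/\sqrt\kappa+2$, (14) gives the second bound. ∎

### A.5 PROOF OF THEOREM 3

We allow $\mu\ge0$, so that the argument also serves for Theorem 4. Put

$$\pi=1-\gamma\mu,\qquad\Lambda=\gamma^2\sigma^2\sum_{k<K}\pi^k,\qquad\chi=\min\{1,2\gamma L(K-1)\}.$$

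*One machine.* Within a round, the sum $w+\theta_m$ follows SGD on $F_m$ with step-size $\gamma$. Condition on the start of the round, and call the iterates $x_0,\dots,x_K$. Let

$$\phi(x)=x-\gamma\nabla F_m(x),\qquad f_k=\mathbb EF_m(x_k)-F_m(v_m^\star),\qquad\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2.$$

Strong convexity, the bound $\|\nabla F_m(x)\|^2\le2L(F_m(x)-F_m(v_m^\star))$, and $\gamma\le\frac1{2L}$ give

$$\mathbb E\|\phi(x_k)-v_m^\star\|^2\le\pi\,\mathbb E\|x_k-v_m^\star\|^2-\gamma f_k.\tag{15}$$

The gradient step also satisfies

$$(1-2\gamma L)\|x-x'\|^2\le\|\phi(x)-\phi(x')\|^2\le\pi\|x-x'\|^2.$$

Applying this to two independent copies of $x_k$ yields

$$(1-2\gamma L)\operatorname{Var}x_k\le\operatorname{Var}\phi(x_k)\le\pi\operatorname{Var}x_k.\tag{16}$$

Thus $\operatorname{Var}x_{k+1}\le\pi\operatorname{Var}x_k+\gamma^2\sigma^2$. In particular, $\operatorname{Var}x_K\le\Lambda$ and $\operatorname{Var}x_k\le k\gamma^2\sigma^2$.

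Since $\mathbb Ex_{k+1}=\mathbb E\phi(x_k)$, subtracting the lower bound in (16) from (15) gives, for $k<K$,

$$\|\mathbb Ex_{k+1}-v_m^\star\|^2\le\pi\|\mathbb Ex_k-v_m^\star\|^2-\gamma f_k+2\gamma L(K-1)\gamma^2\sigma^2.$$

By (15), the second moments $\mathbb E\|x_k-v_m^\star\|^2$ obey the same recursion with last term $\gamma^2\sigma^2$. We unroll both recursions and apply Jensen's inequality to the second. The better of the two results is

$$\|\mathbb Ex_K-v_m^\star\|^2\le\pi^K\|x_0-v_m^\star\|^2-\gamma\sum_{k<K}\pi^{K-1-k}f_k+\chi\Lambda.\tag{17}$$

*One round.* Let $V_r$ stack the models after round $r$, and let $X$ stack the local end points in that round. A fraction $a=\alpha_r/(1+\alpha_r)$ of each machine's displacement is kept in $\theta_m$, and the rest is averaged. Hence

$$\bar V_r=\bar X,\qquad V_{r,\perp}=(1-a)V_{r-1,\perp}+aX_\perp.$$

With $E_r=V_r-V^\star$, define

$$\Phi_r=\|E_r\|^2+\frac{\|E_{r,\perp}\|^2}{\alpha_r}=\|\bar E_r\|^2+\frac{\|E_{r,\perp}\|^2}a.$$

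This is a time-varying version of the weighted norm of Bietti et al. (2022).

Conditionally on $V_{r-1}$, write $X-V^\star=E'+\Xi$, where $E'$ is the mean. The blocks of $\Xi$ are independent and centered, with variances at most $\Lambda$. By convexity of the squared norm,

$$\begin{aligned}\mathbb E[\Phi_r\mid V_{r-1}]&\le\|\bar E'\|^2+\frac1a\|(1-a)E_{r-1,\perp}+aE'_\perp\|^2+\Lambda\Big(\frac1M+a\Big)\\&\le\|E'\|^2+\frac{\|E_{r-1,\perp}\|^2}{\alpha_r}+\Lambda\Big(\frac1M+a\Big).\end{aligned}$$

The schedule (6), extended to $r=0$, gives $1/\alpha_r=\pi^K/\alpha_{r-1}$ and $a\le\min\{1,\alpha\}$. Let $V^{(t)}$ stack the query points at time $t\in\{0,\dots,T-1\}$. Bounding $\|E'\|^2$ by the average of (17) over machines,

$$\mathbb E\Phi_r\le\pi^K\,\mathbb E\Phi_{r-1}-\gamma\sum_{k<K}\pi^{K-1-k}\,\mathbb E\,\mathcal E\big(V^{((r-1)K+k)}\big)+\Lambda\Gamma.$$

*All rounds.* We have $\pi^T\Phi_0\le\pi^TB^2+\Delta^2/\alpha$. Unrolling therefore gives

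$$\mathbb E\Phi_R+\gamma\sum_{t<T}\pi^{T-1-t}\,\mathbb E\,\mathcal E(V^{(t)})\le\pi^TB^2+\frac{\Delta^2}\alpha+\gamma^2\sigma^2\Gamma\sum_{t<T}\pi^t.\tag{18}$$

For $\mu>0$, use $\Phi_R\ge\|E_R\|^2$, $\pi^T\le e^{-\gamma\mu T}$ and $\sum_t\pi^t\le1/(\gamma\mu)$ to obtain (7). ∎

### A.6 PROOF OF THEOREM 4

**Part (a).** Start at $X_0=0$, so that $D\le B$ and $\Delta\le B$.

If $LB^2/R^2\le\sigma B/\sqrt T$, run one joint stage with $N=\lfloor R/2\rfloor$, $b=K$ and

$$A=\min\Big\{\frac{N^2}{8L},\frac{B\sqrt{MNb}}\sigma\Big\}.$$

This takes at most $R$ rounds. Lemma 2 gives

$$\mathbb E\,\mathcal E(X_N)\lesssim\frac{LB^2}{R^2}+\frac{\sigma B}{\sqrt{MT}}+h_\Delta(T).$$

Otherwise, run one local stage with $N=\lfloor T/2\rfloor$, $b=1$, and the same formula for $A$ with $M=1$. Lemma 2 gives

$$\mathbb E\,\mathcal E(X_N)\lesssim\frac{LB^2}{T^2}+\frac{\sigma B}{\sqrt T}.$$

In each case the bound implies (8).

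**Part (b).** Apply (18) with $\pi=1$, and use the convexity of $\mathcal E$. Our choice of $\alpha$ has $\Delta^2/\alpha\le B^2$ and $\Gamma\le2\alpha+2\gamma LK$. Hence

$$\mathbb E\,\mathcal E(\hat V)\le\frac{2B^2}{\gamma T}+2\alpha\gamma\sigma^2+2\gamma^2LK\sigma^2.$$

Take

$$\gamma=\min\Big\{\frac1{2L},\ \frac B{\sigma\sqrt{\alpha T}},\ \Big(\frac{B^2}{L\sigma^2KT}\Big)^{1/3}\Big\}.$$

Since $B\sqrt\alpha\le B/\sqrt M+\Delta$, this gives (9). ∎
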